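# When Asymmetry Information Removes Ambiguity in Newsvendor Models with Factor Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order partitioned statistics are the first two moments of the positive and negative parts of centered demand. We determine what they reveal when n demands load on k common factors whose joint law is arbitrary, with finite variance. Without noise, and with loadings that fill all directions, they reveal the variance-weighted direction of the factor vector. In the limit, they identify its law exactly when the residual from regressing the constant 1 on the partitioned demands tends to zero. Our main theorem is a dimension-free version for finitely many items. Assume random near-Gaussian loadings, small idiosyncratic noise, unconstrained orders, and critical ratios bounded away from 0 and 1. Then the distributionally robust order loses, per item, at most a constant times a bounded-coefficient version of this observable residual, plus a term that vanishes with k/n and the noise. A linear program of polynomial size attains the same guarantee to any fixed accuracy, and also allows normal noise of any common variance. Consequently, the robust model is asymptotically as good as full information in a nonparametric class of factor models that includes heavy tails.

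**Keywords:** inventory • distributionally robust optimization • partitioned statistics • factor models

## 1. Introduction

A firm orders $q_i$ units of each of $n$ items before it sees the demand vector $d$. Item $i$ has price $p_i\le1$, unit cost $c_i$ and critical ratio $\beta_i=1-c_i/p_i$. If $d$ has distribution $f$, the expected profit per item is

$$\Pi_f(q)=\frac1n\sum_{i=1}^n\big(p_iE_f\min(d_i,q_i)-c_iq_i\big).$$

A firm that knows only that $f$ belongs to a set $\mathcal F$ may solve

$$\max_{q}\ \inf_{g\in\mathcal F}\Pi_g(q).\tag{1}$$

The *loss* of an order $\hat q$ is $\max_q\Pi_f(q)-\Pi_f(\hat q)$. For a solution of (1), this is the expected value of additional information.

Natarajan et al. (2018) proposed describing $\mathcal F$ by *second-order partitioned statistics*. These are the mean $m$ and the first and second moments of $(z^+,z^-)$, where $z=d-m$. In their simulations, cross-item covariances often added little to the marginal variances. Cross-item partitioned statistics, however, improved on their marginal counterparts for some demand families.

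This is puzzling. The profit depends only on the marginal distributions, and each demand is cut at its mean, which may be far from its critical quantile. Why should the cross moments help, and how much of the ambiguity can they remove?

We show that they can remove all of it. When demands share common factors, each item cuts the factor space along a different hyperplane. The cross moments of many cuts describe the *direction* of the factor vector. Its *length* is pinned down when some combination of the partitioned demands is nearly constant. To measure this, define the **residual**

$$\eta_M=\min_{|w_i|,|w_i'|\le M}\Big\|1-\frac1n\sum_{i=1}^n\big(w_iz_i^++w_i'z_i^-\big)\Big\|_2 ,\tag{2}$$

where $\|V\|_2=(EV^2)^{1/2}$. It lies in $[0,1]$, and a convex quadratic program computes it from the partitioned statistics alone.

The contributions are as follows.

1. *Exact identification.* For noiseless factor demand with loadings that fill all directions, we characterize the factor laws that share the same statistics. The law is identified if and only if the unconstrained residual $\eta_\infty$ tends to zero (Theorem 2.1).

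2. *A dimension-free bound on ambiguity.* For near-Gaussian random loadings, small noise and critical ratios bounded away from 0 and 1, the loss of (1) is $O(\eta_M)+o(1)$ as $k/n$ and the noise vanish (Theorem 3.3). The bound is uniform over factor laws, and $\mathcal F$ is given no structural information. For a fixed small error, the number of items needed is of order $k$.

3. *A tractable order.* The semidefinite relaxation of Natarajan et al. (2018) can keep a constant gap when the gap of (1) vanishes (Proposition 3.4). One eigendecomposition and one linear program attain our bound to any fixed accuracy, even with normal noise of any common variance (Theorem 3.5).

4. *Asymptotic optimality.* If demands are random Gaussian-process responses to a common state, the loss of (1) tends to zero for every state distribution with at least three support points. In the classical factor model with Gaussian loadings and equal normal noise, the linear program is asymptotically optimal for every factor law with finite variance (Corollary 3.6).

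### 1.1. Literature Review

Scarf (1958) and Gallego and Moon (1993) solved the mean-variance model, and Perakis and Roels (2008) studied regret under several information sets. With covariances, the multi-item problem is NP-hard (Hanasusanto et al. 2015). Natarajan and Teo (2017) gave a semidefinite relaxation, which Natarajan et al. (2018) adapted to partitioned statistics. Li et al. (2026) treat many products driven by one shock with known mean and variance.

Cristi et al. (2026) show that, for one item, even the entire moment sequence need not secure a positive fraction of the optimal profit. We know of no earlier result in which newsvendor ambiguity under statistics of a fixed order vanishes as the number of items grows.

The first part of Theorem 2.1 rests on classical uniqueness results for transforms on the sphere. Molchanov et al. (2014) describe the laws that share all values of $E|a\cdot X|$. Koshevoy and Mosler (1998) show that the values $E(a\cdot X-x)^+$, for all $a$ and *all thresholds* $x$, determine the law. Here only the threshold zero is observed, and the main theorem uses only a number of directions proportional to $k$.

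We borrow several tools:

- the arc-cosine kernel and its power series (Cho and Saul 2009, Daniely et al. 2016);
- uniform laws for mixtures of ridge functions (Bach 2017);
- the use of the three-circles theorem in inverse problems (Moitra and Saks 2013);
- the normality of diffuse projections (Diaconis and Freedman 1984);
- a search within a principal subspace, as in Diakonikolas et al. (2020).

## 2. Identifying Factor Demand Through Partitioned Statistics

Throughout, $\mathcal F$ consists of all distributions on $\mathbb R^n$ with the partitioned statistics of $f$. Our upper bounds remain valid for any subset that contains $f$, so nonnegativity may be imposed when it holds. We write $|\cdot|$ for the Euclidean norm.

Suppose first that $z_i=a_i\cdot X$. Here $X\in\mathbb R^k$ is centered, has finite variance, and is not identically zero. Once the loadings $a_i$ span $\mathbb R^k$, the covariance matrix forces every member of $\mathcal F$ to have the same form, with some factor $X'$. Define two measures on the unit sphere by

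$$\nu_j^X(D)=E\big[|X|^j;\ X\ne0,\ X/|X|\in D\big],\qquad j=1,2.$$

**Theorem 2.1.** *Suppose that the directions of $a_1,a_2,\dots$ are dense in the sphere. A centered factor $X'$ gives the same partitioned statistics as $X$ for every $n$ if and only if $\nu_2^{X'}=\nu_2^X$ and $\nu_1^{X'}(D)=\nu_1^X(D)$ whenever $D=-D$. Moreover, the following are equivalent.*

*(a) Every such $X'$ has the law of $X$.*

*(b) The residual $\eta_\infty$ tends to zero as $n\to\infty$.*

*(c) There are an even Borel function $h$ and a vector $\lambda$ such that, almost surely, $X\ne0$ and $|X|\,h(X/|X|)+\lambda\cdot X=1$.*

**Proof.** See Section A.2. □

Condition (c) holds when the support of $X$ avoids the origin and meets each line through it at most once. It fails for a multivariate $t$ factor, whose length varies given its direction.

Filling the sphere takes exponentially many items in $k$. The next section shows that linearly many suffice for the newsvendor.

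## 3. Bounding Ambiguity in the Multi-Item Newsvendor Problem Using the Residual

Let $\gamma$ be the standard normal law on $\mathbb R^k$. The rows $a_i$ of the $n\times k$ loading matrix $A$ are drawn independently from a law $\pi$. We assume that its density $\rho=d\pi/d\gamma$ satisfies

$$\int(\rho^2+\rho^{-2})\,d\gamma\le K.\tag{3}$$

For example, $\pi=N(\bar a,I)$ satisfies (3) with $K=2e^{3|\bar a|^2}$ in every dimension. This allows strongly positively correlated demands.

Fix $M\ge1$ and $R\ge2$, and assume that every critical ratio lies in $[R^{-2},1-R^{-2}]$. Constants $C$ depend only on $K$ and, where it appears, on the bound $B$ below. Constants $C'$ and $c>0$ may also depend on $M$ and $R$. None depends on $n$, $k$ or the demand distribution. For $0<\delta\le1/2$, put

$$\omega(\delta)=\exp\big(-c\sqrt{\log(1/\delta)}\big).$$

Let $\mathcal G$ be the set of functions $g(a)=\int(a\cdot\theta-x)^+\,\sigma(d\theta,dx)$, where $\sigma$ is a signed measure with $\int\max(|\theta|,|x|)\,d|\sigma|\le1$. Call $A$ **$\delta$-typical** if

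$$k\le\delta^4n,\qquad\|A\|\le C_0\sqrt n,\qquad\sup_{g\in\mathcal G}\Big|\frac1n\sum_i|g(a_i)|-E_\pi|g|\Big|\le\delta.\tag{4}$$

**Lemma 3.1.** *For a suitable $C_0=C_0(K)$, if $k\le\delta^4n$, then $A$ is $\delta$-typical with probability at least $1-C\delta$.*

**Proof.** See Section A.3. □

Once $A$ is fixed, call a random vector $z$ a **$(B,\delta)$-factor vector** if

$$z=AX+sG+e,\qquad E(|X|^2+s^2)\le B,\qquad E|e|^2\le\delta^2n.\tag{5}$$

Here $s\ge0$ is a random scalar, and $G\sim N(0,I_n)$ is independent of $(X,s)$. The error $e$ may depend on everything else. The law of $(X,s)$ is otherwise arbitrary and may depend on $A$.

Write $\hat z=(z^+,z^-)\in\mathbb R^{2n}$ and $\sigma_i=\|z_i\|_2$. We compare two vectors by their statistics and by their expected shortages:

$$\Delta(y,z)=\frac1n\sum_{\alpha}|E\hat y_\alpha-E\hat z_\alpha|+\frac1{n^2}\sum_{\alpha,\alpha'}|E\hat y_\alpha\hat y_{\alpha'}-E\hat z_\alpha\hat z_{\alpha'}|,$$

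$$D(y,z)=\frac1n\sum_i\ \sup_{|x|\le R\sigma_i}\big|E(y_i-x)^+-E(z_i-x)^+\big|.$$

The central estimate says that agreement at the threshold zero forces agreement at other thresholds.

**Proposition 3.2.** *Let $A$ be $\delta$-typical. Let $y$ and $z$ be $(B,\delta)$-factor vectors with $\Delta(y,z)\le\delta$, and let $\eta_M$ be the residual of $z$. Then*

$$D(y,z)\le CR\,\eta_M+C'\omega(\delta).$$

**Proof.** See Section A.4. □

### 3.1. Conservatism

**Theorem 3.3.** *Let $A$ be $\delta$-typical. Let $f$ be any distribution whose centered demand has the form $z=AX+e$, with $E|X|^2\le1$ and $E|e|^2\le\delta^2n$. Then each of the following is at most $CR\,\eta_M+C'\omega(\delta)$:*

*(a) $D(y,z)$, for the centered demand $y$ of every distribution in $\mathcal F$;*

*(b) the difference between $\max_q\Pi_f(q)$ and the value of (1);*

*(c) the loss of any solution of (1).*

**Proof.** Project the coordinates of $X$ and $e$ orthogonally in $L^2$ onto the span of $z_1,\dots,z_n$. This gives a matrix $F$ with $E|Fz|^2\le1$ and $E|z-AFz|^2\le\delta^2n$. Both bounds depend only on the covariance matrix, so they also hold for $y$. Thus $y$ is a $(1,\delta)$-factor vector with $\Delta(y,z)=0$, and Proposition 3.2 gives (a).

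Let $q^*$ maximize $\Pi_f$. Each $q_i^*$ is a $\beta_i$-quantile, so Chebyshev's inequality gives $|q_i^*-m_i|\le R\sigma_i$. Therefore

$$\inf_{g\in\mathcal F}\Pi_g(q^*)\ge\Pi_f(q^*)-\sup_yD(y,z),$$

which proves (b). Since $f\in\mathcal F$, a solution of (1) earns at least the value of (1). This proves (c). □

For fixed $K$, $M$ and $R$ and small enough noise, $k\exp(O(\log^2(1/\varepsilon)))$ items bring the second term below $\varepsilon$. Three examples show what cannot be relaxed.

*Covariance is not enough.* Multiply $z$ by an independent variable that equals $t^{-1/2}$ with probability $t$ and zero otherwise. The mean and covariance do not change, but $Ez_i^+$ is multiplied by $\sqrt t$. Under covariance information, the supremum of $D(y,z)$ is therefore at least $n^{-1}\sum_iEz_i^+$, whatever $n$ is.

*Order $k$ items and small noise are needed.* Let the $z_i$ be independent $N(0,1/4)$. Let the $y_i$ be independent symmetric three-point variables with the same variance and mean absolute value. Then $\Delta(y,z)=0$ and $\eta_3=O(n^{-1/2})$, but $D(y,z)$ is a positive constant. If $\pi=\gamma$ and $k\ge4n$, the least singular value of $A$ exceeds $\sqrt n/2$ with probability tending to one (Davidson and Szarek 2001). In that case $z=AX$ with $E|X|^2\le1$. Taking $X=0$ and $e=z$ instead shows that the noise must be small.

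*The linear dependence on the residual is sharp.* Let $k=1$ and $\pi=\gamma$. Take symmetric factors with $|X|=1\pm t$, each with probability $1/2$, and $|X'|=1\pm\frac12$, each with probability $2t^2$, and $|X'|=1$ otherwise. Their statistics agree, and $\eta_2\le t$ for large $n$. At $x=|a_i|$, the expected shortages differ by $|a_i|(t/4-t^2/2)$. Rescaling restores $E|X|^2\le1$.

### 3.2. Tractability

Theorem 3.3 concerns the exact problem (1). The existing relaxation does not share its conclusion (b).

**Proposition 3.4.** *Let demand be multivariate normal, with $p_i=1$ and a common critical ratio $\beta\in[1/2,1)$. The profit bound from the semidefinite relaxation in Natarajan et al. (2018, Section 4) is below $\max_q\Pi_f(q)$ by at least $c_\beta\,n^{-1}\sum_i\sigma_i$, where $c_\beta>0$ depends only on $\beta$.*

**Proof.** See Section A.5. □

For instance, take $\pi=\gamma$, $X\sim N(0,I_k/k)$ and $k=\lfloor\sqrt n\rfloor$. The weights $w_i=w_i'=1/E|G_1|$ give $\eta_2\le\|1-|X|\|_2+C\delta\to0$. The gap of (1) then vanishes, while that of the relaxation does not.

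The following rule uses only the partitioned statistics, the costs, the constant $K$ and an accuracy parameter $h\in(0,1/2]$.

1. Let $U$ be the span of the eigenvectors of the demand covariance matrix whose eigenvalues are at least $h^4n$.
2. On pairs $(b,s)\in U\times\mathbb R_+$, use the norm $(|b|^2/n+s^2)^{1/2}$. Take an $h$-net of the pairs with norm at most $1/h$.
3. Consider mixtures $y$ of the laws $N(b,s^2I_n)$ over this net, with mean squared norm of $(b,s)$ at most a suitable constant $B_0(K)$. Choose one that minimizes $\Delta(y,z)$.
4. Order $m_i$ plus a $\beta_i$-quantile of $y_i$, with the quantile clipped to $[-R\sigma_i,R\sigma_i]$.

Step 3 is a linear program in the mixture weights and $O(n^2)$ auxiliary variables.

**Theorem 3.5.** *Let $\delta\le h^3$, let $A$ be $\delta$-typical, and let the centered demand be a $(1,\delta)$-factor vector. Then the linear program has $\exp(O(h^{-4}\log(1/h)))$ mixture weights, independently of $n$ and $k$. For every $M\ge1$, the loss of the resulting order is at most $CR\,\eta_M+C'\omega(h)$.*

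**Proof.** See Section A.6. □

Unlike Theorem 3.3, this result does not require the normal noise $sG$ to be small.

### 3.3. Expected Value of Additional Information

We now give a condition under which the residual vanishes. Infinitely many factors are allowed.

**Corollary 3.6.** *Fix a law of $(X,s)\in\ell_2\times\mathbb R_+$ with $EX=0$ and $Er^2\le1$, where $r=(|X|^2+s^2)^{1/2}$. Let $z_i=a_i\cdot X+sG_i$, where the $a_{ij}\sim N(\bar a_j,1)$ are independent and $\bar a\in\ell_2$. Suppose that, almost surely, $r>0$ and $r$ is an even Borel function of $X/r$.*

*(a) For every $\varepsilon>0$ and every sufficiently small $h$, the rule of Section 3.2 has loss at most $\varepsilon$ with probability tending to one as $n\to\infty$.*

*(b) If $s=0$, all three quantities in Theorem 3.3 tend to zero in probability.*

**Proof.** See Section A.7. □

*The classical factor model.* If $s>0$ is constant, then $r=s/(1-|X/r|^2)^{1/2}$. Part (a) therefore applies to every factor law with finite variance.

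*A nonparametric factor model.* Let the state $\xi\in\mathbb R^p$ have any law $P$ with at least three support points. Let $z_i$ be the centered version of $v(\xi)g_i(\xi)$. The response curves $g_i$ are independent centered Gaussian processes with covariance $e^{-|\xi-\xi'|^2/2}$. The volatility $v$ is continuous and positive with $Ev(\xi)^2\le1$, and may be heavy tailed.

This model has $s=0$ and $X(\xi)=v(\xi)\psi(\xi)-E[v\psi]$, where $\psi$ is the feature map of the Gaussian kernel. The map $\sigma\mapsto\int\psi\,d\sigma$ is injective on finite signed measures, because the kernel has a positive Fourier transform. Hence $X(\xi)=tX(\xi')$ would give $\delta_\xi-t\delta_{\xi'}=(1-t)P$, which is impossible for $\xi\ne\xi'$. So $X$ never vanishes, and the line through $X$ determines $\xi$. The inverse map is Borel because it is continuous on the image of each compact set. Part (b) applies, and the expected value of additional information per item tends to zero.

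## 4. Conclusion

For factor demand with diverse loadings, partitioned statistics carry much more than a measure of skewness. Across many items they determine the expected shortage curves, up to an error controlled by one observable residual. The guarantee for the exact robust model needs small noise, while the linear program also handles normal noise of a common variance.

We do not claim that the rate $\omega$ is optimal, and the size of the linear program grows rapidly with the accuracy. We have not tested the rule numerically. Loadings confined to a cone violate (3) and remain open.

## Appendix. Proofs

### A.1. A Kernel Identity

For $\theta$ in the unit ball of $\mathbb R^k$ or $\ell_2$, and an independent standard normal $N$, put

$$Y(a,\theta)=a\cdot\theta+(1-|\theta|^2)^{1/2}N,\qquad\varphi_x(a,\theta)=E_N(Y(a,\theta)-x)^+,\qquad\varphi=\varphi_0 .$$

Take $a\sim\gamma$ and independent copies of $N$. Then $Y(a,\theta)$ and $Y(a,v)$ are standard normal with correlation $\theta\cdot v$. Hence $E_\gamma\varphi(a,\theta)\varphi(a,v)=\kappa(\theta\cdot v)$, where $\kappa(t)=E[N_1^+N_2^+]$ for standard normals with correlation $t$.

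We have $\kappa(0)>0$, $\kappa'(0)=1/4$ and $\kappa(1)=\kappa'(1)=1/2$. Also, $\kappa''(t)$ is a positive multiple of $(1-t^2)^{-1/2}$. Thus $\kappa(t)=\sum_j\kappa_jt^j$ with $\kappa_j\asymp(1+j)^{-5/2}$ for even $j$, $\kappa_j=0$ for odd $j\ge3$, and $\sum_j(1+j)\kappa_j=1$.

For a finite signed measure $\mu$ on the ball, define

$$\mu_j=\int\theta^{\otimes j}d\mu,\qquad\psi_\mu(a)=\int\varphi(a,\theta)\,d\mu,\qquad\Psi_\mu(a,b)=\int\varphi(a,\theta)\varphi(b,\theta)\,d\mu .$$

With Hilbert–Schmidt norms on tensors,

$$\|\psi_\mu\|^2_{L^2(\gamma)}=\iint\kappa(\theta\cdot v)\,d\mu\,d\mu=\sum_j\kappa_j\|\mu_j\|^2,\tag{6}$$

$$\|\Psi_\mu\|^2_{L^2(\gamma\otimes\gamma)}=\iint\kappa(\theta\cdot v)^2d\mu\,d\mu=\sum_{j,l}\kappa_j\kappa_l\|\mu_{j+l}\|^2.\tag{7}$$

Moments determine a measure on the ball. So $\Psi_\mu=0$ if and only if $\mu=0$. Likewise, $\psi_\mu=0$ if and only if $\mu_1=0$ and $\mu$ vanishes on symmetric sets.

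### A.2. Proof of Theorem 2.1

By continuity and homogeneity, equality of the statistics extends from the $a_i$ to all loadings. The first assertion follows from Section A.1, applied to $\nu_1^X-\nu_1^{X'}$ and $\nu_2^X-\nu_2^{X'}$. Write $\theta=X/|X|$.

*(c) implies (b).* Let $V\in L^2$ be orthogonal to every $(a\cdot X)^+$. By (6), the measure $D\mapsto E[V|X|;\theta\in D]$ has mean zero and vanishes on symmetric sets. Then (c) gives $EV=0$. Hence $1$ lies in the closed span of the partitioned demands.

*(b) implies (a).* There are combinations $L_j$ of the functions $(a_i\cdot x)^\pm$ with $\|1-L_j(X)\|_2\to0$. These norms depend only on the statistics, so the same holds for $X'$. In particular, neither factor has an atom at zero.

By homogeneity, $E[|X|^2(|X|^{-1}-L_j(\theta))^2]\to0$. Thus $L_j$ converges in $L^2(\nu_2^X)$ to a function $L$, and $|X|^{-1}=L(\theta)$ almost surely. The law of $X$ is therefore the image of $L^2d\nu_2^X$ under $\theta\mapsto\theta/L(\theta)$. The same description holds for $X'$.

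*(a) implies (c).* Suppose that (c) fails. If $P(X=0)>0$, let $V$ be an independent random sign. Otherwise, consider the integrable variables $|X|h(\theta)+\lambda\cdot X$ with $h$ even. They form a closed subspace of $L^1$, being a closed subspace plus a finite-dimensional one, and this subspace does not contain $1$. By the Hahn–Banach theorem, some bounded $V$ annihilates it and has $EV=-1$.

In both cases, for small $t>0$, the measure

$$D\mapsto E\big[(1+tV)^2;\ X\ne0,\ X/(1+tV)\in D\big]$$

has mass less than one and different from $P(X\neq0)$. Put the remaining mass at zero. The resulting law is centered, has the same $\nu_2$, and has the same $\nu_1$ on symmetric sets. It differs from the law of $X$. □

### A.3. Proof of Lemma 3.1

By (3), $E_\pi|F|\le\sqrt K\|F\|_{L^2(\gamma)}$ for every $F$. Hence $E_\pi|a|^2\le Ck$, and $E_\pi e^{(a\cdot\theta)^2/8}\le C$ for unit $\theta$. A Chernoff bound over a $1/2$-net of at most $5^k$ points gives $\|A\|\le C_0\sqrt n$ with probability at least $1-e^{-n}$.

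Let $\epsilon_i$ be independent random signs. Composing a function class with a 1-Lipschitz map that fixes zero at most doubles $E\sup_g|\sum_i\epsilon_ig(a_i)|$ (Ledoux and Talagrand 1991, Theorem 4.12). Symmetrize, remove the absolute value, pass from mixtures to single ridge functions, and remove the positive part. The expected supremum in (4) is then at most

$$8E\sup_{|\theta|,|x|\le1}\Big|\frac1n\sum_i\epsilon_i(a_i\cdot\theta-x)\Big|\le C\sqrt{k/n}\le C\delta^2 .$$

Markov's inequality completes the proof. □

We record two consequences of (4). First, $\varphi_x(\cdot,\theta)\in(2+|x|)\mathcal G$, and both the sample mean and the $\pi$-mean of $\varphi(\cdot,\theta)$ are at most $C$. Applying (4) in each variable in turn gives, for $\mu$ of total variation at most $C$,

$$\Big|\frac1{n^2}\sum_{i,j}|\Psi_\mu(a_i,a_j)|-E_{\pi\otimes\pi}|\Psi_\mu|\Big|\le C\delta.\tag{8}$$

Second, factor vectors satisfy $E|z|^2\le Cn$. By Cauchy–Schwarz, a perturbation of mean square at most $t^2n$, with $t\le1$, changes their statistics by at most $Ct$ in $\Delta$.

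### A.4. Proof of Proposition 3.2

Put $\ell=\log(1/\delta)$. Since $D(y,z)\le C$, we may assume that $\delta$ is small.

Delete the errors $e$ from both vectors, keeping the original $\sigma_i$. This changes $D$ and $\Delta$ by at most $C\delta$, and the norm in (2) by at most $M\delta$. It suffices to treat thresholds $x\ge0$. Indeed, $(z_i-x)^+=z_i-x+(-z_i+x)^+$, the means agree to within $C\delta$ on average, and the hypotheses also hold for $-y$ and $-z$.

For $z$, set $r=(|X|^2+s^2)^{1/2}$. On $\{r>0\}$, set $\theta=X/r$ and $u=1/r$. Let $\nu$ be the law of $(\theta,u)$ weighted by $r^2$, and define $\nu'$ from $y$ in the same way. Let $\mu$ be the $\theta$-marginal of $\nu-\nu'$. Its total variation is at most $2B$.

**Step 1: The directions nearly agree.** For $i\ne j$, we have $\Psi_\mu(a_i,a_j)=Ez_i^+z_j^+-Ey_i^+y_j^+$. The diagonal contributes at most $C/n$ to the average in (8). Hence $E_{\pi\otimes\pi}|\Psi_\mu|\le C\delta$.

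Minkowski's inequality gives $\|\Psi_\mu\|_{L^6(\gamma\otimes\gamma)}\le C$. By Cauchy–Schwarz and (3),

$$\|\Psi_\mu\|_{L^2(\gamma\otimes\gamma)}^2\le\big(E_{\pi\otimes\pi}|\Psi_\mu|\big)^{1/2}\Big(E_{\gamma\otimes\gamma}\frac{|\Psi_\mu|^3}{\rho\otimes\rho}\Big)^{1/2}\le C\delta^{1/2}.$$

The terms of (7) with $l\in\{0,1\}$ give $\|\mu_j\|\le C(1+j)^{5/4}\delta^{1/4}$. Interpolating with $\|\mu_j\|\le2B$ gives $\|\mu_j\|\le C(1+j)^{1/2}\delta^{1/10}$.

For complex series $F(\theta)=\sum_j\langle F_j,\theta^{\otimes j}\rangle$, let $\|F\|_*$ be the infimum of $\sum_j(1+j)^{1/2}\|F_j\|$ over all representations. This norm is submultiplicative and dominates the supremum norm on the ball. We have shown that

$$\Big|\int F\,d\mu\Big|\le C\delta^{1/10}\|F\|_* .\tag{9}$$

**Step 2: The length is nearly a function of the direction.** Take optimal weights in (2), and put

$$L_n(\theta)=\frac1n\sum_i\big(w_i\varphi(a_i,\theta)+w_i'\varphi(a_i,-\theta)\big).$$

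Given $(X,s)$, the regression in (2) has conditional mean $rL_n(\theta)$. With the same weights, the squared residual of $y$ exceeds that of $z$ by at most $C'\delta$. By Jensen's inequality, $u-L_n(\theta)$ has norm at most $\eta_M+C'\sqrt\delta$ in both $L^2(\nu)$ and $L^2(\nu')$.

We next replace $L_n$ by a population average. For every signed measure $\sigma$ of total variation one, (4) gives

$$\frac1n\sum_iw_i\psi_\sigma(a_i)\le M E_\pi|\psi_\sigma|+2M\delta=\sup_{|w|\le M}E_\pi[w\psi_\sigma]+2M\delta .$$

By Hahn–Banach separation, $n^{-1}\sum_iw_i\varphi(a_i,\cdot)$ is within uniform distance $2M\delta$ of the convex set $\{E_\pi[w(a)\varphi(a,\cdot)]:|w|\le M\}$. Treat the other half of $L_n$ likewise, and use $\varphi(a,-\theta)=\varphi(-a,\theta)$. We obtain

$$L(\theta)=E_\gamma[W(a)\varphi(a,\theta)],\qquad\|W\|_{L^2(\gamma)}\le\Lambda:=2M\sqrt K,\qquad\sup|L-L_n|\le5M\delta .$$

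The map $\varphi(\cdot,\theta)\mapsto(\sqrt{\kappa_j}\,\theta^{\otimes j})_j$ preserves inner products. So $L(\theta)=\sum_j\sqrt{\kappa_j}\langle W_j,\theta^{\otimes j}\rangle$ with $\sum_j\|W_j\|^2\le\Lambda^2$. Also, $E(Y(a,\theta)-Y(a,v))^2=2-2\theta\cdot v$. Cauchy–Schwarz now gives

$$\|L\|_*\le\Lambda,\qquad|L(\theta)-L(v)|\le\Lambda(2-2\theta\cdot v)^{1/2}.\tag{10}$$

**Step 3: Eliminating the length.** For $x\ge0$, we have $E(z_i-x)^+=\int u\,\varphi_{xu}(a_i,\theta)\,d\nu$. For $u>0$ and real $\lambda$ and $Y$,

$$|u(Y-xu)^+-\lambda(Y-x\lambda)^+|\le|Y|\,|u-\lambda|+x(u-\lambda)^2.$$

For $\lambda\ge0$, this holds because $u\mapsto u(Y-xu)^+$ is $|Y|$-Lipschitz on $[0,\infty)$. For $\lambda<0$, bound the two terms separately.

Take $\lambda=L(\theta)$, and use $n^{-1}\sum_iE_N|Y(a_i,\theta)|\le C$ and $n^{-1}\sum_i\sigma_i\le C$. By Step 2, we may replace $E(z_i-x)^+-E(y_i-x)^+$ in $D$ by $H_x(a_i)$, where

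$$H_x(a)=\int L(\theta)\,\varphi_{xL(\theta)}(a,\theta)\,d\mu .$$

The total error of this replacement is at most $CR\eta_M+C'\sqrt\delta$.

**Step 4: Moving the threshold.** Let $S\ge2$ and $0\le x\le S$. We claim that

$$\|H_x\|_{L^2(\gamma)}\le C'S^2\exp\big(2\Lambda^2S^2-\sqrt{\ell/10}\big).\tag{11}$$

For real $Y$, the difference $Y^+-Y/2$ is a fixed multiple of $\int_0^\infty(1-\cos tY)t^{-2}dt$. The linear part of $H_x$ is $\frac12\int L\cdot(a\cdot\theta-xL)\,d\mu$, whose norm is at most $C'S\delta^{1/10}$ by (9). It remains to bound $\int_0^\infty t^{-2}\|J_t\|_{L^2(\gamma)}dt$, where

$$J_t(a)=\int L\,d\mu-\operatorname{Re}I_t(a),\qquad I_t(a)=\int L(\theta)e^{-\mathrm itxL(\theta)}E_Ne^{\mathrm itY(a,\theta)}d\mu .$$

For $v$ in the ball, introduce the entire function

$$\Phi_{t,v}(\zeta)=\int L(\theta)\,e^{\zeta(L(\theta)-L(v))}\,e^{t^2(\theta\cdot v-1)}\,d\mu(\theta).$$

We have $Ee^{\mathrm it(Y(a,\theta)-Y(a,v))}=e^{t^2(\theta\cdot v-1)}$. Expanding the square therefore gives

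$$\|I_t\|^2_{L^2(\gamma)}\le2B\Lambda\sup_v|\Phi_{t,v}(-\mathrm itx)|.$$

There are two bounds on $\Phi_{t,v}$. The exponential series gives $\|e^{t^2(\theta\cdot v-1)}\|_*\le(1+t^2)^{1/2}$. So (9) and (10) imply

$$|\Phi_{t,v}(\zeta)|\le C'(1+t)\,e^{2\Lambda|\zeta|}\,\delta^{1/10}.\tag{12}$$

Next put $b=(2-2\theta\cdot v)^{1/2}$. By (10), the integrand has modulus at most $\Lambda\exp(\Lambda|\zeta|b-t^2b^2/2)$. Hence

$$|\Phi_{t,v}(\zeta)|\le C'\exp\big(\Lambda^2|\zeta|^2/(2t^2)\big).\tag{13}$$

For $t\le1$, (12) gives $\|J_t\|\le C'e^{\Lambda S}\delta^{1/20}$. The inequality $1-\cos Y\le Y^2/2$ gives $\|J_t\|\le C'S^2t^2$. This range therefore contributes at most $C'S^2e^{\Lambda S}\delta^{1/40}$.

For $t\ge1$, apply Hadamard's three-circles theorem with radii $1$, $St$ and $eSt$. Use (12) on the inner circle and (13) on the outer one. With $\alpha=1/\log(eSt)$, we have $t^\alpha\le e$, and so

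$$|\Phi_{t,v}(-\mathrm itx)|\le C'e^{4\Lambda^2S^2}\delta^{\alpha/10},\qquad\|J_t\|\le C'e^{2\Lambda^2S^2}\delta^{\alpha/20}.$$

The substitution $w=\log(eSt)$ gives

$$\int_1^\infty t^{-2}\delta^{\alpha/20}dt\le eS\int_0^\infty e^{-w-\ell/(20w)}dw\le2eS\,e^{-\sqrt{\ell/10}},$$

because $w/2+\ell/(20w)\ge\sqrt{\ell/10}$. This proves (11).

**Step 5: Returning to the items.** Set $T=\max(1,c_1\ell^{1/4})$ and $S=R(2T+\sqrt B+1)$. Choose $c_1$ small enough that $2\Lambda^2S^2\le C'+\sqrt\ell/10$. Then the right side of (11) is at most $C'e^{-\sqrt\ell/5}$.

Since $H_x\in C'S\,\mathcal G$, conditions (3) and (4) give $n^{-1}\sum_i|H_x(a_i)|\le C'e^{-\sqrt\ell/5}$. The function $H_x(a)$ is $C'$-Lipschitz in $x$. A grid of spacing $e^{-\sqrt\ell/10}$ therefore gives

$$\frac1n\sum_i\sup_{0\le x\le S}|H_x(a_i)|\le C'Se^{-\sqrt\ell/10}.$$

This covers all items with $R\sigma_i\le S$.

For the other items, put $\bar\sigma(a)=\|a\cdot X\|_2$. This is a constant multiple of $E|a\cdot Z|$ with $Z\sim N(0,EXX^\top)$, so $\bar\sigma\in C\mathcal G$. The constant $1$ also lies in $\mathcal G$, and $2(\bar\sigma-T)^+=|\bar\sigma-T|+|\bar\sigma|-T$. By (3), (4) and Gaussian concentration,

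$$\frac1n\sum_i(\bar\sigma(a_i)-T)^+\le Ce^{-T^2/C}+CT\delta .$$

An item with $R\sigma_i>S$ has $\bar\sigma(a_i)>2T$ or $\|e_i\|_2>1$. Such items thus form a fraction at most $Ce^{-T^2/C}+CT\delta$. Each has a supremum in $D$ of at most $E|y_i|+E|z_i|$. By Cauchy–Schwarz, together they contribute at most $C'e^{-c\sqrt\ell}$. □

### A.5. Proof of Proposition 3.4

The relaxation is problem (17) of Natarajan et al. (2018), with linear inequalities in place of the Boolean quadric polytope. It bounds the total expected shortage by maximizing $\sum_iE[(z_i-q_i+m_i)x_i]$ over Gram matrices of $(1,z^+,z^-,x)$. The constraints are

$$Ex_iz_j^\pm\ge0,\qquad Ex_i^2=Ex_i,\qquad\max(0,Ex_i+Ex_j-1)\le Ex_ix_j\le\min(Ex_i,Ex_j).$$

Put $\tau=1-\beta\le1/2$. The ratio $(E(N-t)^+)^2/E[((N-t)^+)^2]$ is continuous in $t$, with limits 1 and 0. So some $\chi(N)=b(N-t)^+$ satisfies $E\chi=E\chi^2=\tau$.

The variables $x_i=\chi(z_i/\sigma_i)$ meet all the constraints, by nonnegativity and Cauchy–Schwarz. For every $q$, the certified profit is therefore at most $n^{-1}\sum_i(\beta m_i-\sigma_iE[N\chi])$.

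The true optimum is the same expression with $\chi$ replaced by the indicator $\chi_0$ of the upper $\tau$-tail. Strict Cauchy–Schwarz gives

$$E[(N-t)\chi_0]<\sqrt\tau\,\|(N-t)^+\|_2=E[(N-t)\chi].$$

Since $E\chi=E\chi_0$, we may take $c_\beta=E[N(\chi-\chi_0)]>0$. □

### A.6. Proof of Theorem 3.5

Since $E|z|^2\le Cn$, we have $\dim U\le Ch^{-4}$, which gives the size of the net. The loss is always at most $CR$, so we may assume that $h$ is small.

For unit $\theta$, (3) and Cauchy–Schwarz give $E_\pi|a\cdot\theta|\ge1/C$. By (4), $A$ has rank $k$, and its pseudoinverse satisfies $\|A^\dagger\|\le C/\sqrt n$. Let $P_A=AA^\dagger$. For every $v\in\mathbb R^n$,

$$\|v\cdot(z-AX)\|_2\le(1+\delta\sqrt n)|v|\le2\delta\sqrt n\,|v|.\tag{14}$$

If $P_Av=0$, then (14) and the definition of $U$ bound the projection of $v$ on $U$ by $2\delta h^{-2}|v|\le2h|v|$. Taking adjoints,

$$|b-P_Ab|\le2h|b|\qquad\text{for all }b\in U.\tag{15}$$

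Every feasible mixture has the form $A(A^\dagger b)+sG+(b-P_Ab)$. It is therefore a $(C,Ch)$-factor vector.

We next show that some feasible mixture has $\Delta\le Ch$. Let $P$ project $\mathbb R^k$ onto $A^\dagger U$, and put $X_\perp=X-PX$. For a unit vector $w\perp A^\dagger U$, the vector $v=(A^\dagger)^\top w$ is orthogonal to $U$ and satisfies $v\cdot AX=w\cdot X$. By (14), $\|w\cdot X\|_2\le Ch^2$. Thus $V=EX_\perp X_\perp^\top$ has operator norm at most $Ch^4$ and trace at most one. Its Hilbert–Schmidt norm is at most $Ch^2$.

Consider

$$y^\circ=APX+(s^2+|X_\perp|^2)^{1/2}G .$$

In the notation of Section A.4, this keeps $r$ and replaces $\theta$ by $P\theta$. Let $\mu$ be the resulting difference of $r^2$-weighted direction laws. Since $\theta\cdot Pv=P\theta\cdot Pv$, identity (7) gives

$$\|\Psi_\mu\|^2=\iint\big(\kappa(\theta\cdot v)^2-\kappa(P\theta\cdot Pv)^2\big)d\nu\,d\nu\le\iint|\theta_\perp\cdot v_\perp|\,d\nu\,d\nu\le\|V\|_{HS}\le Ch^2 .$$

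For the first moments, use (6) with weight $r$. It gives the bound $E|X_\perp\cdot\tilde X_\perp|\le\|V\|_{HS}$, where $\tilde X$ is an independent copy of $X$. Negative parts are handled by reflecting the corresponding loading, which preserves both $\gamma$ and $\mathcal G$. By (3), (4) and (8), $\Delta(y^\circ,z)\le Ch$.

It remains to move $y^\circ$ onto the net.

- Since $APX\in P_AU$, (15) lets us replace it by a vector $b\in U$ at distance at most $4h|APX|$.
- If the resulting pair has norm $t>1/h$, divide it by $ht$ and multiply its weight by $(ht)^2$. This preserves second moments, changes first moments by at most $Ch$, and adds mass at most $Ch^2$.
- Renormalize the weights and round each pair to the net.

The result is feasible for a suitable $B_0(K)$ and has $\Delta\le Ch$. So the minimizer $y$ also has $\Delta(y,z)\le Ch$.

Apply Proposition 3.2 with $Ch$ in place of $\delta$. The clipped quantiles maximize the fitted profit over the box $|q_i-m_i|\le R\sigma_i$, which contains the true optimal order. The loss is therefore at most $2D(y,z)$. □

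### A.7. Proof of Corollary 3.6

Let $\pi$ be the law of $a_1$, which is equivalent to $\gamma$ by the Cameron–Martin theorem. Put $\theta=X/r$. For bounded $w$, let $F_w=rE_\pi[w(a)\varphi(a,\theta)]$.

Suppose that $V\in L^2$ is orthogonal to every $F_w$. By (6), the measure $D\mapsto E[Vr;\theta\in D]$ vanishes on symmetric sets. Since $1/r$ is an even function of $\theta$, we get $EV=0$. Hence, for each $\varepsilon>0$, some bounded $w$ has $\|1-F_w\|_2\le\varepsilon$.

Put $M=\max(1,\sup|w|)$. Given $(X,s)$, the variables $w(a_i)z_i^+$ are independent, with mean $F_w$ and second moment at most $M^2(1+|\bar a|^2)r^2$. So $\eta_M\le2\varepsilon$ with probability tending to one.

Keep the first $k=\lfloor\sqrt n\rfloor$ factors, and put the others into $e$. The truncated loadings satisfy (3) with a fixed $K$. Averaged over the loadings,

$$\frac1nE|e|^2\le(1+|\bar a|^2)\,E\sum_{j>k}X_j^2\to0 .$$

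Apply Lemma 3.1 with parameter $(k/n)^{1/4}$. For each fixed $\delta$, with probability tending to one, $A$ is $\delta$-typical and $z$ is a $(1,\delta)$-factor vector. The coefficient of $\eta_M$ in Theorems 3.3 and 3.5 does not depend on $M$. Choosing $\varepsilon$ first, and then $h$ or $\delta$, proves both parts. □
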